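\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage[ruled,vlined,algo2e]{algorithm2e}

\newcommand{\Spd}{\mathbb{S}^n_{++}}
\newcommand{\Cone}{\mathcal{C}}

\begin{document}
\begin{frontmatter}

\title{A short convergence proof for the inductive Thompson mean of SPD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Mostajeran, Da Costa, Van Goffrier, and Sepulchre that cyclic averaging along Thompson geodesics converges to a limit that does not depend on the initial point and belongs to the span of the data. The two coefficients of the geodesic are monotone functions of its starting point. It follows that each step of the algorithm contracts a weighted sum of the Hilbert and Thompson metrics. Banach's fixed point theorem and a scalar recursion then complete the proof.
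\end{abstract}

\end{frontmatter}

\section{Introduction}

Averages in the cone $\Spd$ of $n\times n$ symmetric positive definite (SPD) matrices can be built inductively, by moving along geodesics towards one data point after another with decreasing step sizes. In the affine-invariant Riemannian geometry this procedure converges to the barycentre, whether the data are visited at random~\citep{Sturm2003} or cyclically~\citep{Holbrook2012,LimPalfia2014}. The barycentre, however, need not inherit a banded, Toeplitz, or sparse structure from the data. \cite{Mostajeran2024b} use instead a Thompson geodesic whose points are linear combinations of its endpoints. Their main theorem states that the cyclic procedure still converges, to a limit that is independent of the initialization and lies in the span of the data.

The proof is given in~\citet[Section 4, Theorem 4.14]{Mostajeran2024a}. It treats the direction and the scale of the iterates separately, and uses Lipschitz estimates and second derivatives of the geodesic. For contraction it relies on a sharp inequality of~\cite{NussbaumWalsh2004}, which is in turn proved by computing Finsler norms of a Jacobian on the positive orthant and embedding finite subsets of a general cone into an orthant. One obstacle to a direct argument is that neither of the natural metrics suffices alone. The Hilbert metric does not detect scale, while a geodesic step can increase Thompson distances. The related convergence theory of~\cite{LekaPalfia2024,LekaPalfia2026} concerns flows that do contract the Thompson metric.

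In this paper, we show that a weighted sum of the two metrics is contracted by every step. The proof uses only the ordering of matrices, and it replaces both the Nussbaum--Walsh inequality and the separate analysis of scale. The same contraction produces the limit point, and the only regularity required of the geodesic is continuity of its velocity. From~\cite{Mostajeran2024a} we retain the grouping of steps into cycles and the equation that characterizes the limit. Section~\ref{sec:metrics} fixes notation, Section~\ref{sec:geodesics} proves the contraction, and Section~\ref{sec:mean} proves the theorem.

\section{Hilbert and Thompson metrics}\label{sec:metrics}

We write $X\leq Y$ when $Y-X$ is positive semidefinite. For $X,Y\in\Spd$, let $\lambda_m=\lambda_m(YX^{-1})$ and $\lambda_M=\lambda_M(YX^{-1})$ be the smallest and largest eigenvalues of $YX^{-1}$. They are the extreme values of the quotient $w^TYw/w^TXw$ over $w\neq0$. Hence they are continuous in $(X,Y)$ and are the best constants in $\lambda_mX\leq Y\leq\lambda_MX$. The Hilbert pseudometric and the Thompson metric~\citep{Thompson1963} are
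\begin{align*}
d_H(X,Y)&=\log\lambda_M-\log\lambda_m,\\
d_T(X,Y)&=\max\{\log\lambda_M,-\log\lambda_m\}.
\end{align*}
Clearly $d_H\leq2d_T$. The closed Thompson balls are the compact sets $\{Y:e^{-r}X\leq Y\leq e^rX\}$. For fixed $X$, the eigenvalues of $(X+E)X^{-1}$ are $1+O(\|E\|)$, so
\begin{equation}\label{local}
d_T(X,X+E)=O(\|E\|)\quad\text{as }E\to0.
\end{equation}
In particular, $d_T$ induces the usual topology.

For $A_1,\dots,A_q\in\Spd$, let $\Cone(A_1,\dots,A_q)$ be the set of their nonzero linear combinations with nonnegative coefficients. We call such a set a finitely generated cone. It is closed in $\Spd$ and has finite Hilbert diameter. Indeed, if $\mu I\leq A_l\leq\nu I$ for all $l$, with $\mu>0$, then the same bounds hold for all convex combinations of the $A_l$, so $d_H(I,X)\leq\log(\nu/\mu)$ throughout the cone.

\section{Geodesics}\label{sec:geodesics}

The Thompson geodesic under consideration is due to~\cite{Nussbaum1994}. For $t\in[0,1]$ it is
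\begin{equation}\label{geodesic}
X*_tY=\frac{\lambda_M^t-\lambda_m^t}{\lambda_M-\lambda_m}\,Y
+\frac{\lambda_M\lambda_m^t-\lambda_m\lambda_M^t}{\lambda_M-\lambda_m}\,X,
\end{equation}
with $X*_tY=\lambda_m^tX$ when $\lambda_m=\lambda_M$.

\subsection{Coefficients along geodesics}

Everything we need can be read from an integral form of (\ref{geodesic}). Suppressing the dependence on $t$ and $Y$, define
\begin{align}
\varphi(X)&=t\int_0^1\big((1-s)\lambda_m+s\lambda_M\big)^{t-1}ds,\label{phi}\\
\psi(X)&=(1-t)\int_0^1\Big(\frac{1-s}{\lambda_m}+\frac{s}{\lambda_M}\Big)^{-t}ds.\label{psi}
\end{align}

\begin{prop}
For $X,Y\in\Spd$ and $t\in[0,1]$,
\begin{align}
X*_tY&=\varphi(X)Y+\psi(X)X,\label{representation}\\
\varphi(X)Y&\geq t\,e^{-d_H(X,Y)}\,(X*_tY).\label{share}
\end{align}
\end{prop}
\begin{pf}
The first coefficient in (\ref{geodesic}) is the divided difference of $x^t$ at $\lambda_m,\lambda_M$. The second is that of $x^{1-t}$ at $1/\lambda_m,1/\lambda_M$, as one sees on dividing its numerator and denominator by $\lambda_m\lambda_M$. A divided difference is the average of the derivative, which gives (\ref{representation}) if $\lambda_m\neq\lambda_M$. Otherwise $Y=\lambda_mX$ and both sides equal $\lambda_m^tX$.

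Substituting $Y\leq\lambda_MX$ in (\ref{geodesic}) gives $X*_tY\leq\lambda_M^tX$, which also holds if $\lambda_m=\lambda_M$. By (\ref{phi}), $\varphi(X)\geq t\lambda_M^{t-1}$, so $\varphi(X)Y\geq t(\lambda_m/\lambda_M)\lambda_M^tX$. This proves (\ref{share}).
\end{pf}

Both coefficients are positive for $0<t<1$, so finitely generated cones are closed under $*_t$. Moreover, the integrands in (\ref{phi}) and (\ref{psi}) are smooth in $(t,\lambda_m,\lambda_M)$, including at $\lambda_m=\lambda_M$. The velocity $\partial_t(X*_tY)$ is therefore jointly continuous in $(t,X,Y)$. Denote its value at $t=0$ by $L(X,Y)$. Since $X*_0Y=X$, averaging the velocity over $[0,t]$ gives, for $A\in\Spd$,
\begin{equation}\label{velocity}
\frac{X*_tY-X}{t}\to L(A,Y)\quad\text{as }X\to A,\ t\to0^+.
\end{equation}

\subsection{Distances between geodesics}

We now compare two geodesics with a common endpoint $Y$. By (\ref{share}), each contains a definite share of $Y$, and this common part draws them together. This is the idea of Doeblin's minorization argument for Markov chains. For a similar use of it in Hilbert's metric, see~\cite{Lemmens2018}.

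\begin{prop}\label{prop:contraction}
Let $\Cone\subset\Spd$ be a finitely generated cone with Hilbert diameter $R$. Put
\begin{equation*}
\gamma=\tfrac12e^{-2R},\qquad d=d_H+\gamma\,d_T.
\end{equation*}
Then, for all $X,Y,Z\in\Cone$ and $0<t<1$,
\begin{equation}\label{contraction}
d(X*_tY,Z*_tY)\leq(1-\gamma t)\,d(X,Z).
\end{equation}
\end{prop}
\begin{pf}
Write $X'=X*_tY$ and $Z'=Z*_tY$. Let $\alpha,\beta$ be the best constants in $\alpha Z\leq X\leq\beta Z$, and put $h=d_H(X,Z)=\log(\beta/\alpha)$ and $h'=d_H(X',Z')$. Define
\begin{equation*}
u=\frac{\varphi(X)}{\varphi(Z)},\qquad
a=\alpha\,\frac{\psi(X)}{\psi(Z)},\qquad
b=\beta\,\frac{\psi(X)}{\psi(Z)}.
\end{equation*}
Replacing $Z$ by $X$ multiplies every quotient $w^TYw/w^TZw$, and hence each extreme eigenvalue of $YZ^{-1}$, by a factor in $[1/\beta,1/\alpha]$. By (\ref{phi}) and (\ref{psi}), it therefore multiplies $\varphi$ by a factor in $[\alpha^{1-t},\beta^{1-t}]$ and $\psi$ by a factor in $[\beta^{-t},\alpha^{-t}]$. Thus
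\begin{equation}\label{chain}
\alpha\beta^{-t}\leq a\leq\alpha^{1-t}\leq u\leq\beta^{1-t}\leq b\leq\beta\alpha^{-t}.
\end{equation}
Let $P=\varphi(Z)Y$. Then $Z'=P+\psi(Z)Z$ and $X'=uP+\psi(X)X$, where $a\psi(Z)Z\leq\psi(X)X\leq b\psi(Z)Z$. Hence
\begin{equation}\label{sandwich}
aZ'+(u-a)P\;\leq\;X'\;\leq\;bZ'-(b-u)P.
\end{equation}

We use (\ref{sandwich}) twice. First, by (\ref{chain}) we may discard the terms in $P$ to get $\alpha^{1-t}e^{-th}Z'\leq X'\leq\beta^{1-t}e^{th}Z'$, so
\begin{equation}\label{thompson}
d_T(X',Z')\leq(1-t)\,d_T(X,Z)+th.
\end{equation}
Second, (\ref{share}) gives $P\geq\varepsilon Z'$ with $\varepsilon=te^{-R}$, so
\begin{equation*}
\big(a+\varepsilon(u-a)\big)Z'\leq X'\leq\big(b-\varepsilon(b-u)\big)Z'.
\end{equation*}
These two scalars differ by $(1-\varepsilon)(b-a)$, and the smaller is at least $a$. As $b/a=e^h$, we obtain
\begin{equation*}
e^{h'}\leq1+(1-\varepsilon)(e^h-1)\leq e^h-\varepsilon h.
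\end{equation*}
Dividing by $e^h$ and using $h\leq R$,
\begin{equation}\label{hilbert}
h'-h\leq e^{h'-h}-1\leq-\varepsilon e^{-R}h=-2\gamma th.
\end{equation}
Adding $\gamma$ times (\ref{thompson}) to (\ref{hilbert}) yields
\begin{equation*}
d(X',Z')\leq(1-\gamma t)h+(1-t)\,\gamma\,d_T(X,Z),
\end{equation*}
and (\ref{contraction}) follows because $\gamma\leq1$.
\end{pf}

Since $\gamma d_T\leq d\leq3d_T$, the function $d$ is a metric on $\Cone$ that induces the usual topology and has compact closed balls. In particular, $(\Cone,d)$ is complete.

\section{Inductive mean}\label{sec:mean}

Fix $Y_1,\dots,Y_k\in\Spd$. The procedure of~\cite{Mostajeran2024a,Mostajeran2024b} is Algorithm~\ref{alg:mean}.

\begin{algorithm2e}[h]
\SetAlgoLined
Choose any $X_1\in\Spd$.\\
\For{$i=1,2,\dots$}{
$X_{i+1}=X_i*_{\frac{1}{i+1}}Y_j$, where $j\in\{1,\dots,k\}$ and $j\equiv i\pmod k$.
}
\caption{Cyclic averaging along Thompson geodesics}
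\label{alg:mean}
\end{algorithm2e}

Its limit will be the point at which the initial velocities towards the data cancel, that is, the zero of
\begin{equation*}
V(X)=\frac1k\sum_{j=1}^kL(X,Y_j).
\end{equation*}

\begin{thm}\label{thm:main}
The map $V$ has exactly one zero $X^*$ in $\Spd$. For every $X_1\in\Spd$, the sequence of Algorithm~\ref{alg:mean} converges to $X^*$. Moreover, $X^*$ belongs to $\Cone(Y_1,\dots,Y_k)$, and hence to the linear span of the $Y_j$.
\end{thm}
\begin{pf}
For $p\geq1$, put $t_{p,j}=1/((p-1)k+j+1)$ and let
\begin{equation*}
T_p(X)=\big(\cdots(X*_{t_{p,1}}Y_1)\cdots\big)*_{t_{p,k}}Y_k
\end{equation*}
be the $p$th cycle, so that $X_{pk+1}=T_p(X_{(p-1)k+1})$. Any finitely generated cone $\Cone$ containing the $Y_j$ is mapped into itself by $T_p$. Take $d$ and $\gamma$ from Proposition~\ref{prop:contraction} and set $\kappa=\gamma/(2k)$. Every step contracts $d$, and $t_{p,k}\geq1/(2kp)$, so on $\Cone$ we have
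\begin{equation}\label{cycle contraction}
d(T_p(X),T_p(Z))\leq(1-\kappa/p)\,d(X,Z).
\end{equation}
Next, suppose that $A_p\to A\in\Spd$ as $p\to\infty$, possibly along a subsequence. Apply (\ref{velocity}) to the $k$ steps of $T_p(A_p)$ in turn. Since $pt_{p,j}\to1/k$, every intermediate point tends to $A$, and $p$ times the $j$th increment tends to $L(A,Y_j)/k$. Summing over $j$,
\begin{equation}\label{cycle velocity}
p\,\big(T_p(A_p)-A_p\big)\to V(A).
\end{equation}
Taking $A_p=A$ and using (\ref{local}), we see that $d(T_p(A),A)$ is $O(1/p)$ for each fixed $A$, and is $o(1/p)$ if $V(A)=0$.

\emph{Existence.} Take $\Cone=\Cone(Y_1,\dots,Y_k)$. By (\ref{cycle contraction}) and Banach's theorem, $T_p$ has a fixed point $Z_p\in\Cone$. The triangle inequality through $T_p(Y_1)$ gives
\begin{equation*}
d(Z_p,Y_1)\leq(1-\kappa/p)\,d(Z_p,Y_1)+O(1/p).
\end{equation*}
So $d(Z_p,Y_1)$ is bounded, and a subsequence of $(Z_p)$ converges to some $X^*\in\Cone$. Then (\ref{cycle velocity}) with $A_p=Z_p$ gives $V(X^*)=0$.

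\emph{Convergence and uniqueness.} Let $X^*\in\Spd$ be any zero of $V$, let $X_1\in\Spd$ be arbitrary, and now take $\Cone=\Cone(X_1,X^*,Y_1,\dots,Y_k)$. Put $r_p=d(X_{pk+1},X^*)$. The triangle inequality through $T_p(X^*)$ gives
\begin{equation*}
r_p\leq(1-\kappa/p)\,r_{p-1}+o(1/p).
\end{equation*}
Given $\delta>0$, the last term is at most $\kappa\delta/p$ for all large $p$, and then
\begin{equation*}
r_p-\delta\leq(1-\kappa/p)(r_{p-1}-\delta).
\end{equation*}
The factors $1-\kappa/p$ are positive and their product tends to $0$, so $\limsup r_p\leq\delta$. Hence $X_{pk+1}\to X^*$. As observed before (\ref{cycle velocity}), the intermediate points of the cycles have the same limit, so $X_i\to X^*$. A sequence has only one limit, so $V$ has only one zero, namely the one found in $\Cone(Y_1,\dots,Y_k)$.
\end{pf}

Write $M(Y_1,\dots,Y_k)=X^*$. The further properties of this mean listed in~\cite{Mostajeran2024b} follow from the uniqueness of the zero of $V$.
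\begin{enumerate}
\item Permutation invariance: $V$ does not depend on the order of the $Y_j$.
\item Affine-equivariance: congruence by an invertible matrix $G$ preserves $\lambda_m$ and $\lambda_M$, so $L(GXG^T,GYG^T)=GL(X,Y)G^T$. The mean of the matrices $GY_jG^T$ is thus $GX^*G^T$.
\item Joint homogeneity: for $\mu,c>0$, (\ref{geodesic}) gives $(\mu X)*_t(cY)=\mu^{1-t}c^t(X*_tY)$, so
\begin{equation*}
L(\mu X,cY)=\mu L(X,Y)+\mu\log(c/\mu)X.
\end{equation*}
If $c_1,\dots,c_k>0$ and $\mu=(c_1\cdots c_k)^{1/k}$, then $\sum_j\log(c_j/\mu)=0$. The mean of the matrices $c_jY_j$ is thus $\mu X^*$.
\end{enumerate}

Their sparsity statements follow from the last assertion of Theorem~\ref{thm:main}.

\begin{cor}[Structure preservation]
Every linear subspace containing $Y_1,\dots,Y_k$ contains $M(Y_1,\dots,Y_k)$. In particular, an entry that vanishes in every $Y_j$ also vanishes in the mean.
\end{cor}

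\end{document}
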